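# THE LIMITS OF ENUMERATION OVER ARBORESCENCES

Claude

*Autonomous unpublished manuscript*

Glover gave efficient methods for nested bounds on sums of variables together with one linear inequality, so that enumeration algorithms could use richer subproblems. This paper determines how much such subproblems can gain in the worst case. The setting is a single inequality in $n$ integer variables with $q$ values each, and subproblems are disposed of by linear programming.

We show that subproblems defined by one arborescence require order $q^{n-1}/n^{3/2}$ terminal nodes. Branching on the total sum and on single variables already attains this order, so arbitrary nesting gains only a constant factor over it. For 0–1 variables and nonnegative coefficients we find the exact worst-case number of arborescences needed to cover the solutions. Two arborescences do better by more than any power of $n$. When $n\le q\le 2^{\sqrt n}$ their worst case is $q^n2^{-\Theta(\sqrt{n\log n\log q})}$, and the same estimate holds for intersections of any fixed number of totally unimodular systems.

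## 1. Introduction

The flow problems of Glover [10] were designed to be solved at the nodes of an enumeration tree. They extend an earlier subproblem [9], in which only the total of the variables is bounded, to one in which any nested family of sums is bounded. We ask how many nodes this extension can save, and how many more could be saved by passing from arborescences to general networks.

It is shown first that the extension improves the worst case by at most a constant factor. The lower bound holds even if every node chooses its own arborescence. A second lower bound is then proved for all totally unimodular subproblems. For variables with between $n$ and $2^{\sqrt n}$ values, it is attained, up to the constant in the exponent of the saving, by an algorithm that uses only two families of disjoint pairs.

One case is not fully resolved. For 0–1 variables and two arborescences, we locate the exponent of the saving for covers within a factor $O(\sqrt{\log n})$, but a wider gap remains for trees (§6.2).

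## 2. Notation and Problem Statement

Let $n,q\ge2$, $X=\{0,1,\dots,q-1\}^n$ and $B=[0,q-1]^n$. Given a real row vector $A=(a_1,\dots,a_n)$ and a scalar $a_0$, let $K$ be the set of $x\in X$ satisfying

$$Ax\ge a_0. \tag{1}$$

We assume that no $x\in X$ has $Ax=a_0$. A slight decrease of $a_0$ arranges this without changing $K$. Logarithms are to base 2, and implied constants are absolute unless stated otherwise.

Write $f_S=\sum_{j\in S}x_j$. A family of sets is *nested* if any two of its members are disjoint or comparable. We consider two classes of polytopes in $B$.

(i) A polytope is *$k$-arborescent* if it is cut from $B$ by constraints $L_S\le f_S\le U_S$ with integer bounds, where the sets $S$ come from $k$ nested families. For $k=1$ these are the systems of [10], and we say simply *arborescent*.

(ii) A polytope is *$k$-unimodular* if it is cut from $B$ by $k$ systems of inequalities, each with a totally unimodular matrix and an integer right-hand side.

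The incidence matrix of two nested families is totally unimodular (Edmonds [6]). Hence $k$-arborescent polytopes are $k$-unimodular, and 2-arborescent polytopes are 1-unimodular and have integer vertices.

Call a polytope *live* if it meets the hyperplane $Ax=a_0$, and *settled* otherwise. For a given class of polytopes, the objects we wish to count are the following.

I. An *enumeration* is a finite rooted tree of polytopes of the class. Its root is $B$, the children of each nonterminal node together contain that node's integer points, and every terminal node is settled. Its size is the number of terminal nodes.

II. A *cover* is a collection of polytopes of the class, each lying in the halfspace (1), whose union contains $K$.

Let $T_k(n,q)$ and $C_k(n,q)$ be the least sizes of a $k$-arborescent enumeration and cover, maximized over $A$ and $a_0$. Define $T_k^*$ and $C_k^*$ likewise for $k$-unimodular polytopes. The terminal nodes of an enumeration include a cover, so

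$$C_k^*\le C_k\le T_k,\qquad C_k^*\le T_k^*\le T_2. \tag{2}$$

Our lower bounds are proved for covers, and so do not depend on any branching rule.

A branch-and-bound proof that $Ax=a_0$ has no solution in $X$ is an enumeration. So is a tree that minimizes $Ax$ over $K$ and prunes by linear programming bounds. Problems II–IV of [10] tighten a bound on $f_S$ by optimizing $f_S$ subject to (1) and rounding. Such a step is a branching with one settled child, and is counted accordingly. Dynamic programming and divisibility arguments lie outside the model.

Earlier work gives the worst case for branching on single 0–1 variables. It has order $2^n/\sqrt n$, by the example of Jeroslow [12] and the upper bounds of Kolpakov and Posypkin [14]. Chvátal [4] obtained further hard instances, including random ones. Branching on sums disposes of Jeroslow's example at once, and Yang, Boland and Savelsbergh [20] solve a hard class from [4] in at most seven nodes in this way. Basu et al. [2] prove a bound $\Omega(2^{n/(2s)})$ for disjunctions on at most $s\le n/2$ variables. That bound does not apply to arborescences, whose sets may have any size. The lower bounds of [5] and [8] allow arbitrary disjunctions, but concern programs with many constraints.

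For covers, Pelleriti and Pokutta [16] recently constructed knapsack polytopes with extension complexity $2^{\Omega(n)}$. With Balas's formulation of a union of polytopes [1], this gives $C_1^*(n,2)\ge2^{\Omega(n)}$. Theorem 4 raises that bound to $2^{n-O(\sqrt{n\log n})}$.

## 3. A Lower Bound for One Arborescence

Let $w(n,q)$ be the largest coefficient of

$$\prod_{j=1}^n\left(1+z^j+z^{2j}+\dots+z^{(q-1)j}\right).$$

We begin with the uniqueness property that underlies the perturbation in [10, §6.1].

**LEMMA 1.** *If the $a_j$ are distinct and nonzero, then $Ax$ has a unique minimizer on every nonempty arborescent polytope $P$.*

*Proof.* Add the singletons and the full set to the nested family. Regard the $f_S$ as flows in an arborescence, with one source for each variable and an arc from the full set to a sink. Merge the sources and the sink into one node, so that these flows become circulations. Every simple cycle passes through the merged node. A circulation around such a cycle therefore changes $x$ by a multiple of $e_i$ or of $e_i-e_j$, where the $e_i$ are unit vectors.

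Suppose $x\ne y$ are both minimizers. Decompose $y-x$ into circulations around simple cycles, each agreeing in sign with $y-x$ on its arcs, and let $z\ne0$ be one of them. Both $x+z$ and $y-z$ lie in $P$, so $Az=0$. This contradicts the assumption on $A$. ∎

**THEOREM 1.** *For $A=(n,n-1,\dots,1)$ and a suitable $a_0$, every arborescent cover has at least*

$$w(n,q)\ge\frac{q^{n-1}}{2n^{3/2}}$$

*members.*

*Proof.* Let $b$ be a most frequent value of $Ax$ on $X$. It is taken $w(n,q)$ times. Put $a_0=b-\frac12$. A member $P$ of a cover has integer vertices, so $Ax\ge b$ throughout $P$. By Lemma 1, $P$ contains at most one point with $Ax=b$.

For $x$ uniform on $X$, the variance of $Ax$ is $\sigma^2\le q^2n^3/12$. By Chebyshev's inequality, at least three quarters of the points give a value within $2\sigma$ of the mean. There are at most $4\sigma+1\le\frac32qn^{3/2}$ such values, and the estimate for $w(n,q)$ follows. ∎

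For 0–1 variables and nonnegative coefficients, this bound is exact. Put $F_i(x)=x_1+\dots+x_i$, and write $x\preceq y$ if $F_i(x)\le F_i(y)$ for all $i$. With $a_{n+1}=0$ we have

$$Ax=\sum_{i=1}^n(a_i-a_{i+1})F_i(x). \tag{3}$$

We use two results on the Erdős–Moser problem.

(a) No antichain of $(\{0,1\}^n,\preceq)$ has more than $w(n,2)$ elements (Stanley [19], where this order is called $M(n)$).

(b) $w(n,2)=O(2^n/n^{3/2})$ (Sárközy and Szemerédi [17]).

**THEOREM 2.** *Let $q=2$. The least size of an arborescent cover, maximized over all $A\ge0$ and all $a_0$, is exactly $w(n,2)$.*

*Proof.* Index the variables so that $a_1\ge\dots\ge a_n\ge0$. For each $\preceq$-minimal element $y$ of $K$, take the arborescent polytope

$$\{x\in B:F_i(x)\ge F_i(y)\text{ for all }i\}.$$

These polytopes lie in the halfspace (1) by (3), and together they contain $K$. By (a) there are at most $w(n,2)$ of them. Theorem 1 gives the reverse inequality. ∎

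The minimal elements used here are the shift-minimal winning coalitions of voting theory, and their connection with Stanley's order is known (Krohn and Sudhölter [15]). Theorem 2 adds that no other choice of nested families improves on them in the worst case.

## 4. An Algorithm That Attains the Bound

Both of our algorithms use the following operation. To *branch on* a sum $f$ at a live node $P$, let $[\alpha,\beta]$ be the range of $f$ on $P\cap\{Ax=a_0\}$. Create two children by imposing $f\le\lceil\alpha\rceil-1$ and $f\ge\lfloor\beta\rfloor+1$ respectively. These are settled, and may be empty. For each integer $c\in[\alpha,\beta]$, create also the child $P\cap\{f=c\}$, which is live. The size of an enumeration built in this way is twice its number of live nodes.

For $2\le s\le n$, let $\rho_j(s)$ be the $s$th smallest of the $n$ numbers $|a_i-a_j|$, $i=1,\dots,n$. Call $j$ *exceptional for $s$* if fewer than $n/s^2$ indices $i$ satisfy $\rho_i(s)\ge\rho_j(s)$.

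*Algorithm for one arborescence.*

1. Select an index $p$ that is exceptional for no $s$.
2. Branch on the total $x_1+\dots+x_n$.
3. At the live nodes, branch on the variables one at a time, in nonincreasing order of $|a_j-a_p|$.

**THEOREM 3.** *For every $A$ and $a_0$, this algorithm yields an arborescent enumeration of size $O(q^{n-1}/n^{3/2})$. Consequently $T_1(n,q)$ and $C_1(n,q)$ are both $\Theta(q^{n-1}/n^{3/2})$.*

We need a concentration estimate. For $q=2$ it is due to Halász [11]. The proof below follows the antichain method of Erdős [7].

**LEMMA 2.** *Let $x$ be uniform on $X$, and let $J$ be a set of indices. Suppose that $N\ge0$ of the coefficients $a_j$, $j\in J$, differ pairwise by at least $\rho>0$. For any integer $\ell\ge1$, the probability that $\sum_{j\in J}a_jx_j$ lies in a given closed interval of length $\ell q\rho$ is $O(\ell(N+1)^{-3/2})$.*

*Proof.* At most two of the $N$ coefficients lie in $(-\rho,\rho)$. After replacing $A$ by $-A$ if necessary, some $N'\ge(N-2)/2$ of them are at least $\rho$.

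Put $h=\lfloor q/2\rfloor\ge q/3$. Call one of these $N'$ indices *active* if $x_j<2h$, an event of probability at least $2/3$. For active $j$, write $x_j=y_j+h\epsilon_j$ with $0\le y_j<h$ and $\epsilon_j\in\{0,1\}$. Condition on the set of active indices, on the $y_j$, and on all other variables. If $\nu$ indices are active, then $\epsilon$ is uniform on $\{0,1\}^\nu$.

Order the active coefficients decreasingly. By (3), two distinct comparable vectors $\epsilon$ give sums that differ by at least $h\rho$. Thus the vectors whose sums lie in a half-open interval of length $h\rho$ form an antichain. By (a) and (b), their probability is $O((\nu+1)^{-3/2})$.

The given interval is covered by $3\ell+1$ such intervals. Finally, $\Pr(\nu<N'/3)\le e^{-2N'/9}$ by Hoeffding's inequality, so the mean of $(\nu+1)^{-3/2}$ is $O((N+1)^{-3/2})$. ∎

*Proof of Theorem 3.* Fewer than $n/s^2$ indices are exceptional for $s$, as one sees by applying the definition to an exceptional $j$ with least $\rho_j(s)$. Since $\sum_{s\ge2}s^{-2}<1$, instruction 1 can be carried out.

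Let $J_s$ consist of the last $s$ indices in the order of instruction 3. We count the live nodes at which the total and precisely the variables outside $J_s$ have been branched on. Such a node is determined by those variables and by $t=f_{J_s}$, which has at most $sq$ possible values.

For $s=1$ the node is a single integer point, and cannot be live. For $s\ge2$, put $\rho=\rho_p(s)$. On the node,

$$\Big|\sum_{j\in J_s}a_jx_j-a_pt\Big|\le sq\rho. \tag{4}$$

If $\rho=0$, then $Ax$ is constant on the node and equals its value at an integer point. Again the node cannot be live.

Suppose $\rho>0$. At least $n/s^2$ indices $i$ have $\rho_i(s)\ge\rho$. For each of them, fewer than $s$ coefficients lie at distance less than $\rho$ from $a_i$. A greedy selection therefore gives at least $n/s^3$ coefficients that differ pairwise by at least $\rho$. At most three of these are indexed in $J_s$, since the coefficients of $J_s$ lie in an interval of length $2\rho$. The number $N$ of the others satisfies $N+1\ge n/(3s^3)$.

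By (4), for each $t$ a live node has $\sum_{j\notin J_s}a_jx_j$ in a prescribed interval of length $2sq\rho$. Lemma 2 bounds the number of live nodes at this stage by

$$sq\cdot q^{n-s}\cdot O\big(s\,(s^3/n)^{3/2}\big)=O\big(s^{13/2}\,2^{2-s}\big)\,\frac{q^{n-1}}{n^{3/2}}.$$

Summing over $s\ge2$ and adding the root proves the upper bound. Theorem 1 supplies the lower bound. ∎

The only sum of several variables used by this algorithm is the total, which was already available in [9].

## 5. A Lower Bound for Totally Unimodular Systems

The example of Theorem 1 becomes much easier when sets may cross. Put $m=\lceil\sqrt n\rceil$ and write $j-1$ as two digits in base $m$. Each digit partitions the indices into at most $m$ sets. Fixing the sums over the sets of both partitions fixes $Ax$, which gives a 2-arborescent enumeration of size at most $(mq)^{2m}$. A different example is therefore required.

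**THEOREM 4.** *For all $n,q\ge2$ and $k\ge1$, there are positive integers $a_1,\dots,a_n$ and a scalar $a_0$ for which every $k$-unimodular cover has at least*

$$q^{n-1}\,2^{-O(\sqrt{kn\log n\log q})}$$

*members.*

The proof rests on a count of subspaces, which we derive from two standard theorems.

(c) If two totally unimodular matrices have the same column matroid, their kernels agree up to changes of sign of the coordinates. This is Camion's theorem on the uniqueness of signing [3].

(d) A regular matroid on $n$ elements is graphic, cographic, isomorphic to $R_{10}$, or a 1-, 2- or 3-sum of two smaller regular matroids (Seymour [18]). For the three sums respectively, the sizes of the parts satisfy $n_1+n_2=n,\ n+2,\ n+6$ and $\min(n_1,n_2)\ge1,\ 3,\ 7$.

**LEMMA 3.** *At most $2^{O(n\log n)}$ subspaces of $\mathbb R^n$ are kernels of totally unimodular matrices.*

*Proof.* By (c) it suffices, at the cost of a factor $2^n$, to count regular matroids on $\{1,\dots,n\}$. Put

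$$\phi(n)=\max\{n,\ 3(n-2),\ 15(n-6)\}.$$

We claim that $\phi(n_1)+\phi(n_2)\le\phi(n)$ for each sum in (d). Recall that a convex function vanishing at zero is superadditive on the nonnegative reals. For a 1-sum, apply this to $\phi$. For a 2-sum, apply it to $\psi(t)=\max\{3t,15(t-4)\}$, noting that $\phi(m)=\psi(m-2)$ for $m\ge3$. For a 3-sum, use $\phi(m)=15(m-6)$ for $m\ge7$.

By induction, a complete decomposition has at most $15n$ elements in all its pieces together. The matroid is determined by the decomposition tree, the type of each piece, and a list of the elements of each piece. For each element the list gives its label, and either its two endpoints in a graph or its position in $R_{10}$. This description takes $O(n\log n)$ bits. ∎

*Proof of Theorem 4.* Let $\mathcal V$ be the family of intersections of $k$ kernels of totally unimodular matrices. By Lemma 3, $|\mathcal V|\le N=2^{ckn\log n}$ for an absolute constant $c>0$. Put

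$$d=\Big\lceil\sqrt{\log N/\log q}\,\Big\rceil,\qquad H=\lfloor3n^2N^{1/d}\rfloor+1.$$

Say that $A$ is *near* a subspace $W$ if $\|A-y\|_\infty\le n$ for some $y\in W$.

*Choice of $A$.* Take $A$ uniform on $\{1,\dots,H\}^n$, and fix $V\in\mathcal V$ of dimension $\delta\ge d$. In a matrix whose rows form a basis of $V^\perp$, choose a set $J$ of $n-\delta$ columns with largest absolute determinant. By Cramer's rule, there are constants $|c_{ij}|\le1$ such that all $y\in V^\perp$ satisfy $y_i=\sum_{j\in J}c_{ij}y_j$ for $i\notin J$. If $A$ is near $V^\perp$, then

$$\Big|a_i-\sum_{j\in J}c_{ij}a_j\Big|\le n+(n-\delta)n\le n^2\qquad(i\notin J).$$

Given the $a_j$ for $j\in J$, each remaining coefficient thus has at most $3n^2$ possible values. The probability that $A$ is near $V^\perp$ is at most $(3n^2/H)^d<1/N$. We may therefore fix $A$ so that

$$V\in\mathcal V\text{ and }A\text{ near }V^\perp\quad\Longrightarrow\quad\dim V\le d-1. \tag{5}$$

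*Choice of $a_0$.* The form $Ax$ takes at most $nHq$ values on $X$. Some level set $Y=\{x\in X:Ax=b\}$ therefore has at least $q^{n-1}/(nH)$ points. Put $a_0=b-\frac12$.

*Each member of a cover contains few points of $Y$.* Let $P=\{x:Mx\ge u\}$ be a nonempty member. We include the bounds defining $B$ in the first of its $k$ systems, which preserves total unimodularity. A basic optimal dual solution for minimizing $Ax$ on $P$ is a vector $\lambda\ge0$ with at most $n$ nonzero components, such that $\lambda M=A$ and $\lambda u\ge a_0$. For $x\in P\cap Y$,

$$\sum_i\lambda_i(M_ix-u_i)=b-\lambda u\le\tfrac12.$$

The slacks are nonnegative integers. Hence $M_ix=u_i$ for every $i$ in $I=\{i:\lambda_i\ge1\}$.

Let $V$ be the kernel of the rows in $I$. Then $V\in\mathcal V$, and $P\cap Y$ lies in a translate of $V$. The entries of $M$ are $0$ or $\pm1$, so $A$ differs from $\sum_{i\in I}\lambda_iM_i\in V^\perp$ by at most $n$ in each coordinate. By (5), $\dim V\le d-1$. A point of the translate is determined by a fixed set of $\dim V$ coordinates, and so $|P\cap Y|\le q^{d-1}$.

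The cover consequently has at least

$$\frac{q^{n-d}}{nH}\ \ge\ \frac{q^{n-d}}{4n^3N^{1/d}}\ \ge\ \frac{q^{n-1}}{4n^3}\,2^{-2\sqrt{\log N\log q}}$$

members, as required. ∎

## 6. Constructions with Two Arborescences

### 6.1 An Algorithm for General Integer Variables

We now show that the square root in Theorem 4 cannot be avoided. The algorithm confines blocks of variables to lines along which $Ax$ barely changes. Keeping only small signed sums of the coefficients is the idea of the differencing method of Karmarkar and Karp [13]. Here the signed sums are chosen to be minimal, which permits an estimate for every $A$. We count nodes only, and make no claim about the time needed to choose these sums.

Fix an integer $r$ with $1\le r\le n/4$, and put

$$d=\lfloor n/(4r)\rfloor,\qquad\theta=1-(1-1/q)^{2r}\le2r/q.$$

Call a nonzero vector $v\in\{0,1,-1\}^n$ an *exchange* if its components sum to zero and at most $2r$ of them are nonzero.

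*Algorithm for two arborescences.*

1. Let $R_0=\{1,\dots,n\}$. For $i=1,\dots,d$, select an exchange $v^i$ supported in $R_{i-1}$ that minimizes $g_i=|Av^i|$. Let $D_i$ be its support, and put $R_i=R_{i-1}-D_i$.
2. List each $D_i$ so that the signs of $v^i$ alternate. Call two consecutive indices in a list a *link*.
3. In a fixed order, branch on the variables of $R_d$ and on $x_j+x_{j'}$ for every link $\{j,j'\}$.
4. For $i=d,d-1,\dots,1$, branch on one variable of $D_i$.

**THEOREM 5.** *For every $A$ and $a_0$, this algorithm yields a 2-arborescent enumeration of size at most*

$$n^2q^n\big(\theta^d+(4r/n)^r\big).$$

*Proof.* We have $|R_i|\ge n/2$ and $g_1\le\dots\le g_d$. The odd-numbered links of the lists are pairwise disjoint, as are the even-numbered links. All nodes are therefore 2-arborescent, and each live node contains an integer point.

The link sums of $D_i$ determine the variables of $D_i$ up to a multiple of $v^i$. Instruction 3 thus makes $n-d$ successive branchings, and no live node survives instruction 4.

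The integer points of the box on $D_i$ with given link sums form a progression with difference $v^i$. Exactly one of them leaves the box when $v^i$ is added. The number of possible vectors of link sums on $D_i$ is therefore

$$q^{|D_i|}-(q-1)^{|D_i|}\le\theta q^{|D_i|}. \tag{6}$$

Hence the sums in instruction 3 take at most $\theta^dq^n$ combinations of values on $X$. That instruction is accordingly applied at no more than $n\theta^dq^n$ live nodes.

Now consider the live nodes at which instruction 4 branches in $D_i$, and put $m=|R_i|$. Such a node is determined by the link sums of $D_1,\dots,D_i$ and by the variables of $R_i$. By (6), the link sums can be chosen in at most $\theta^iq^{n-m}$ ways. Once they are chosen, the contribution of these $i$ blocks to $Ax$ ranges over an interval of length at most $i(q-1)g_i$.

If $g_i=0$, no such node is live. Otherwise, a live node has $\sum_{j\in R_i}a_jx_j$ in one of at most $iq$ prescribed half-open intervals of length $g_i$.

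Let $Z\subseteq\{0,\dots,q-1\}^{R_i}$ be the set of assignments whose sum lies in one such interval. By the minimality of $g_i$, no two members of $Z$ differ by an exchange. We claim that

$$|Z|\le2q^m(4r/n)^r. \tag{7}$$

The argument is the sphere-packing bound of coding theory. Consider first the members $x$ with at least $m/2$ components below $q-1$. Raising any $r$ of these components by one gives at least $\binom{\lceil m/2\rceil}{r}\ge(n/(4r))^r$ points of the box. Different members give disjoint sets of points, since otherwise they would differ by an exchange. Each remaining member has at least $m/2$ positive components, and the same argument applies with components lowered. This proves (7).

The branching in $D_i$ is thus applied at no more than

$$\theta^iq^{n-m}\cdot iq\cdot2q^m(4r/n)^r\le4ri\,q^n(4r/n)^r$$

live nodes. Since $\sum_{i\le d}4ri\le4rd^2\le n^2/4$, doubling the total number of live nodes gives the theorem. ∎

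**COROLLARY 5.1.** *Let $n\to\infty$ with $n\le q\le2^{\sqrt n}$. For fixed $k\ge2$, both $T_k(n,q)$ and $C_k(n,q)$ equal*

$$q^n\,2^{-\Theta(\sqrt{n\log n\log q})}.$$

*The same holds for $T_k^*$ and $C_k^*$ with fixed $k\ge1$. The constants may depend on $k$. In particular, for $q=n$ all these quantities are $n^{\,n-\Theta(\sqrt n)}$.*

*Proof.* Put $G=\sqrt{n\log n\log q}$. Since $\log q\le G$, the lower bounds follow from Theorem 4 and (2).

For the upper bounds, take $r=\lfloor\sqrt{n\log q/\log n}\rfloor$. Then $r\le n^{3/4}$ and $r\le\sqrt{q\log q}$. For large $n$ it follows that $4r/n\le n^{-1/5}$, $\theta\le q^{-1/3}$ and $d\ge n/(8r)$. Also $r\log n\ge G/2$ and $(n/r)\log q\ge G$. Theorem 5 gives

$$T_2(n,q)\le n^2q^n\big(2^{-G/24}+2^{-G/10}\big).$$

The factor $n^2$ is absorbed because $\log n=o(G)$, and each quantity in the statement is at most $T_2$. ∎

The second arborescence helps for every $q$, as the next corollary shows.

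**COROLLARY 5.2.** *There is a constant $c>0$ such that $T_2(n,q)\le q^{n-1}n^{-c\log n}$ for all sufficiently large $n$ and all $q\ge2$.*

*Proof.* Take $r=\lfloor\frac14\log n\rfloor$. Then $\theta\le1-4^{-r}\le1-n^{-1/2}$. Both $\theta^{d-1}$ and $(4r/n)^r$ are $n^{-\Omega(\log n)}$, and $\theta^d\le(2r/q)\theta^{d-1}$. It remains to gain a factor $1/q$ in the count for instruction 4, at a cost polynomial in $n$. For $q\le4$ there is nothing to prove, so let $q>4$.

Put $h=\lfloor q/2\rfloor$. Divide the assignments to $R_i$ into classes according to the residues of their components modulo $h$. A class is a product of progressions with difference $h$, each having at least two terms. Within a class, two assignments whose sums lie in one half-open interval of length $hg_i$ cannot differ by $h$ times an exchange. The proof of (7), with steps of size $h$, shows that such an interval holds at most a fraction $2(4r/n)^r$ of each class.

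An interval of length $i(q-1)g_i$ is covered by $3i+1$ intervals of this longer kind. The factor $iq$ in the proof of Theorem 5 may thus be replaced by $3i+1$. The remaining factor $\theta^i\le2r/q$ supplies the required $1/q$. ∎

Together with Theorem 1, this gives $T_1(n,q)/T_2(n,q)\ge n^{\Omega(\log n)}$ uniformly in $q$.

### 6.2 Covers for 0–1 Variables

When $q=2$, a long fixed exchange applies to very few points. A cover can avoid this difficulty by using different exchanges at different points.

**THEOREM 6.** $\ 2^{\,n-O(\sqrt{n\log n})}\le C_1^*(n,2)\le C_2(n,2)=O\big(n\,2^{\,n-\sqrt n}\big).$

*Proof.* Only the last estimate remains to be shown. Put $s=\lfloor\sqrt n\rfloor$ and choose $s$ disjoint blocks of $s$ variables. In each block, separate the 0–1 assignments into $s+1$ lists according to their number of ones. Sort each list by increasing contribution to $Ax$, and cut it into *cells* of two consecutive assignments, with at most one singleton cell. A block then has at most $\gamma=(2^s+s+1)/2$ cells.

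The two assignments of a cell have equally many ones, so the indices on which they differ can be listed with alternating signs. Their convex hull is obtained by setting the link sums of this list equal to 1 and fixing the other variables of the block.

A choice of one cell in each block, with values for the remaining $n-s^2$ variables, will be called a *product*. The products partition $X$, and their convex hulls are 2-arborescent. Their number is at most $2^{n-s^2}\gamma^s=O(2^{n-s})$. We use the convex hull of every product contained in $K$.

Call a product *mixed* if it meets both $K$ and $X-K$. Arrange all products into sequences by advancing every block simultaneously to the next cell of its list, whenever this is possible. The least value of $Ax$ on a product is at least the greatest value on its predecessor. Each sequence therefore contains at most one mixed product.

A sequence starts with some block at the first cell of a list. There are thus at most

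$$2^{n-s^2}s(s+1)\gamma^{s-1}=O(n2^{n-2s})$$

sequences. A mixed product has at most $2^s$ points, and we cover those in $K$ individually. ∎

Thus no argument that applies to all covers can improve the exponent of the saving in Theorem 4 by more than a factor $O(\sqrt{\log n})$, for $q=2$ and fixed $k$. For trees we have proved only

$$2^{\,n-O(\sqrt{n\log n})}\le T_2(n,2)\le2^{\,n-\Omega(\log^2n)},$$

and we leave this gap open.

## 7. A Numerical Example

To illustrate Theorems 1 and 2, take five 0–1 variables and the inequality

$$5x_1+4x_2+3x_3+2x_4+x_5\ge7\tfrac12.$$

It has 16 solutions. Those of weight 8 are $(1,0,1,0,0)$, $(1,0,0,1,1)$ and $(0,1,1,0,1)$, and no member of an arborescent cover contains two of them. They are also the $\preceq$-minimal solutions. After redundant bounds are removed, the construction of Theorem 2 gives the three polytopes obtained by imposing two of the conditions

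$$x_1\ge1,\qquad x_1+x_2+x_3\ge2,\qquad x_1+\dots+x_5\ge3.$$

Since $w(5,2)=3$, no inequality in five 0–1 variables with nonnegative coefficients needs more. Bounds on single variables would need five polytopes here, one for each solution that is minimal under inclusion.
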